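\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\abs}[1]{\lvert#1\rvert}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\CC{{\mathscr C}}
\def\GG{{\mathscr G}}
\def\HH{{\mathscr H}}
\def\Ldim{\operatorname{Ldim}}
\def\rest{{\upharpoonright}}

\begin{document}
\title{Predictive PAC learnability from finite spreadable input data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sequence is spreadable if its subsequences of any given length all have the same law. For infinite sequences this is equivalent to exchangeability, so every universally separable VC class is predictively PAC learnable from such inputs. We ask what can be learned when the sequence is finite. It turns out that a class is learnable if and only if its Littlestone dimension $L$ is finite. In particular, thresholds on the line are not learnable, however far beyond the sample the sequence extends. Yet the dependence on $L$ is very weak: for every class of VC dimension $d$, at a fixed small error and failure probability, the sample complexity lies between constant multiples of $d+\log^*L$ and $d^5\log^*L$, where $\log^*$ is the iterated logarithm. The upper bound follows from a predictive Glivenko--Cantelli theorem, which holds once the sequence extends $O(d^5\log^*L)$ steps beyond the sample. The analogous bound for differentially private learning was recently shown to be false.
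\end{abstract}

\section{Introduction}

In the predictive model of learning introduced by Pestov \cite{pestov}, the learner sees the values of an unknown concept at $X_1,\ldots,X_n$ and is judged by its conditional error at $X_{n+1}$. The model grew out of a theorem of Berti and Rigo \cite{BR}, by which the empirical distribution function of an infinite exchangeable sequence approaches the predictive one. Pestov showed that every universally separable class of finite VC dimension is learnable from such a sequence. Shalizi and Kontorovich \cite{SK} later treated other mixtures of processes.

The assumption on the inputs can be stated without permutations. A sequence is {\em spreadable} if the law of $(X_{i_1},\ldots,X_{i_k})$, where $i_1<\ldots<i_k$, depends only on $k$. Thus one may skip observations, but not reorder them. By the theorem of Ryll-Nardzewski \cite{RN}, an infinite sequence is spreadable exactly when it is exchangeable. For finite sequences the two conditions differ \cite{kallenberg}. Finite exchangeability is still enough for learning: if $X_1,\ldots,X_{n+1}$ are exchangeable, the one-inclusion rule has expected error at most $d/(n+1)$, where $d$ is the VC dimension \cite{HLW}. Is finite spreadability enough as well?

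A small example shows the difficulty. If $U$ is uniform on $\{0,\ldots,N-1\}$, the pair $(U,\,U+1\bmod N)$ is spreadable, and it is increasing with probability $1-1/N$. Similar sequences exist of every finite length. Using one to pick out stages of a binary search for a threshold, we get spreadable inputs whose next label is a fair coin toss. So thresholds on the line cannot be learned, however long the finite sequence is assumed to be.

We show that the only obstacle is infinite Littlestone dimension $L$, and we determine how much $L$ costs when it is finite. For every universally separable concept class and $\e+\delta\leq 1/4$, the predictive sample complexity under finite spreadable inputs satisfies
\[c^{-1}(d+\log^*L)\leq s(\delta,\e)\leq c\,d^5(\e\delta)^{-9}\log^*L,\]
with $c$ an absolute constant. For fixed $d,\e,\delta$, its order is thus exactly $\log^*L$. Behind the upper bound is a finite form of the Berti--Rigo theorem, uniform over the class (Theorem \ref{th:main}).

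The best upper bound that we can extract from earlier work is linear in $L$. Spreadable sequences are stationary, so Littlestone's online algorithm \cite{littlestone}, run on a final segment of the sample of random length, has expected error at most $L/(n+1)$. Dawid and Tewari \cite{DT} showed that learning under arbitrary stochastic processes requires finite $L$. Our lower bound needs only spreadable ones.

The closest parallel is with differentially private learning. That too is possible exactly when $L<\infty$, and needs at least of order $\log^*L$ examples \cite{ALMM,BLM}. It was conjectured that a polynomial in $d$ and $\log^*L$ would suffice, but Stemmer and Tsfadia \cite{ST} have refuted this already for $d=2$. So the two models have the same learnable classes and very different sample complexities.

Several ideas in the proofs are borrowed. The plan is a quantitative, probabilistic counterpart of Shelah's theorem that an unstable theory without the independence property has the strict order property \cite{shelah}. We turn an asymmetry seen by the class into a drift of a single integer-valued spreadable sequence, and show that a drift forces a range of tower size. Lemma \ref{l:rank} adapts the irreducibility method of Ghazi et al. \cite{GGKM} and Lyu \cite{lyu}, who also use gradually relaxed error tolerances. The recursion on binary prefixes in Lemma \ref{l:mult} is familiar from \cite{CV,BNSV}. Increasing sequences that are approximately spreadable, with tower bounds on their range, are due to Jakobsen \cite{jakobsen}; see also \cite{JSC}, Theorem 10. We need exact spreadability in one direction, and in the other we must handle sequences that are only slightly biased towards increasing.

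\section{Concept classes and their dimensions}

The domain $\Omega$ is a standard Borel space. A {\em concept class} $\CC$ is a family of at least two Borel functions $\Omega\to\{0,1\}$. As in \cite{pestov}, we assume throughout that $\CC$ is {\em universally separable}: it has a countable subclass $\CC'$ whose pointwise sequential limits include all of $\CC$. A {\em learning rule} $\mathcal L$ assigns to a labelled sample $f\rest\sigma$ a function $\Omega\to[0,1]$, in a jointly measurable way. It is {\em consistent} if it returns a member of $\CC$ agreeing with $f$ on $\sigma$.

The letter $c$ denotes positive absolute constants, which may change from one occurrence to the next. Put $t_0=1$ and $t_{j+1}=2^{t_j}$. Then $\log^*x$ is the least $j\geq1$ with $t_j\geq x$.

The restrictions of concepts to a finite set are their {\em traces}. By Sauer's lemma, a class of VC dimension $d$ has at most $(k+1)^d$ traces on $k$ points.

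A {\em tree of depth} $\ell$ is a family of points $x_j(b)$, where $0\leq j<\ell$ and $b\in\{0,1\}^\ell$, such that $x_j(b)$ depends only on $b_0,\ldots,b_{j-1}$. It is {\em shattered} if for each $b$ some concept $f_b$ satisfies $f_b(x_j(b))=b_j$ for all $j$. The {\em Littlestone dimension} $L=\Ldim\CC$ is the supremum of the depths of shattered trees, and $\Ldim\emptyset=-1$.

If a nonempty class $V$ of finite dimension is split according to the value at a point, one of the two parts has smaller dimension. So we can fix a function $g_V\colon\Omega\to\{0,1\}$ such that, for all $x$,
\begin{equation}\label{eq:soa}
\Ldim\{f\in V\colon f(x)\neq g_V(x)\}<\Ldim V.
\end{equation}

\begin{remark}\label{r:countable}
If $L<\infty$, the Borel map $x\mapsto(f(x))_{f\in\CC'}$, through which all concepts factor, has countable image. Indeed, any uncountable subset of $\{0,1\}^{\CC'}$ is split by some coordinate into two uncountable parts. Iterating, we would find that the dual class, with points and concepts interchanged, has infinite Littlestone dimension. But $L=\infty$ holds exactly when the pattern $f_i(x_j)=1\Leftrightarrow i\leq j$ occurs in every finite size \cite{shelah,ALMM}, and this condition is self-dual.
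\end{remark}

The next lemma lets us compare infinite sets of concepts by counting boundedly many representatives.

\begin{lemma}\label{l:rank}
Let $L<\infty$ and $k\geq1$. There are a class $\GG\supseteq\CC$ of binary functions and a {\em rank} $\rho\colon\GG\to\{0,\ldots,L\}$ with the following properties. On every set of at most $k$ points, $\GG$ and $\CC$ have the same traces. Among the extensions in $\GG$ of any such trace, at most $2^{2^L(k+1)}$ have the greatest rank.
\end{lemma}

\begin{IEEEproof}
Write $\CC[\pi]$ for the set of concepts extending a partial function $\pi$. Put $p_r=2^{L-r}(k+1)$ for $0\leq r\leq L$. Let $\GG_r$ consist of all $g\colon\Omega\to\{0,1\}$ such that
\[\Ldim\CC[g\rest A]\geq r\quad\mbox{whenever }\abs A\leq p_r.\]
Set $\GG=\bigcup_r\GG_r$ and $\rho(g)=\max\{r\colon g\in\GG_r\}$. Then $\CC\subseteq\GG_0$, and the claim about traces holds because $p_r>k$.

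Fix a trace $\pi$ on at most $k$ points, and let $r$ be the greatest rank of its extensions. We build a decision tree with root $\CC[\pi]$. Suppose a node $V$ has dimension $r'>r$. By (\ref{eq:soa}), $g_V$ extends $\pi$, so $g_V\notin\GG_{r'}$. Hence $\Ldim\CC[g_V\rest A]<r'$ for some $A$ with $\abs A\leq p_{r'}$. Split $V$ according to the values on $A$. By the choice of $A$ and (\ref{eq:soa}), every part has dimension less than $r'$. Continue until all leaves have dimension at most $r$.

Along a branch, the number of points whose values are fixed is at most
\[k+\sum_{r'>r}p_{r'}=p_r-1.\]
So there are at most $2^{p_0}$ leaves. An extension $g$ of $\pi$ of rank $r$ leads to a leaf $V=\CC[g\rest A]$ with $\abs A<p_r$. For every $x$,
\[\Ldim\CC[g\rest(A\cup\{x\})]\geq r\geq\Ldim V,\]
so $g=g_V$ by (\ref{eq:soa}). Thus the leaf determines $g$.
\end{IEEEproof}

\section{Spreadable variables and their drift}

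We call the length of a finite spreadable sequence its {\em horizon}. The probability of an event does not change when the indices involved are moved with their order preserved. In particular we may insert fresh terms between those under consideration, as long as the horizon allows. Two further elementary facts will be used repeatedly.

(S1) Conditionally on all the terms outside an interval of indices, the terms inside are spreadable. They stay so if we group them into consecutive blocks of equal length, or apply to each of them the same function, which may depend on the outside terms.

(S2) A spreadable $\{0,1\}$-valued sequence is exchangeable. Indeed, the probability of having ones throughout a set of indices depends only on its size, and these probabilities determine the law. Hoeffding's inequality for sampling without replacement \cite{hoeffding} therefore applies. The mean of $m$ prescribed terms exceeds the mean of all the terms by $u$ or more with probability at most $e^{-2mu^2}$, and likewise from below.

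Call a sequence {\em $\eta$-spreadable} if the laws of any two subsequences of equal length differ by at most $\eta$ on every event.

\begin{lemma}\label{l:mult}
There is an absolute constant $c_1$ with the following property. Let $W_1,\ldots,W_s\in\{0,\ldots,N\}$ be $\eta$-spreadable, where $s\geq c_1\log^*N$, and let $P(W_i>W_j)\leq\eta$ for all $i<j$. Then
\[P(W_1<W_2)\leq c\,\eta\log^*N.\]
\end{lemma}

\begin{IEEEproof}
Let $2^{\lambda(x,y)}$ be the size of the smallest dyadic interval of integers containing $x$ and $y$. If $x\leq y\leq z$, then $\lambda(x,z)$ is the larger of $\lambda(x,y)$ and $\lambda(y,z)$, and these two are distinct unless both vanish. In particular,
\[q_u(x)=\operatorname{sgn}(x-u)\,\lambda(u,x)\]
is nondecreasing in $x$. Write $(u,x,y,v)=(W_1,W_2,W_3,W_s)$ and put
\[V_i=q_u(W_i)+q_v(W_i),\qquad 1<i<s.\]
This sequence is $\eta$-spreadable, and $V_i>V_j$ implies $W_i>W_j$. After a translation its values lie in $\{0,\ldots,4\lceil\log_2(N+1)\rceil\}$. We claim that
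\begin{equation}\label{eq:step}
P(W_1<W_2)\leq P(V_2<V_3)+10\eta.
\end{equation}

The event $O=\{u\leq x\leq y\leq v\}$ fails with probability at most $3\eta$. Put
\begin{align*}
A&=\{\lambda(u,x)<\lambda(x,y)\},\\
B&=\{\lambda(x,y)<\lambda(y,v)\}.
\end{align*}
Suppose that $O$ holds, $x<y$, and $V_2=V_3$. Then $\lambda(u,x)=\lambda(u,y)$ and $\lambda(x,v)=\lambda(y,v)$. Hence $\lambda(x,y)$ is smaller than both $\lambda(u,x)$ and $\lambda(y,v)$, and $B\setminus A$ occurs. Comparing the triples $(u,x,y)$ and $(x,y,v)$ gives
\[P(B\setminus A)\leq P(A\setminus B)+\eta.\]

On $O\cap(A\setminus B)$ we have $\lambda(x,y)=\lambda(u,v)>0$. So $x<\tau\leq y$, where $\tau=\tau(u,v)$ is the midpoint of the smallest dyadic interval containing $u$ and $v$. Comparing $(u,x,v)$ with $(u,y,v)$ gives $P(x<\tau)\leq P(y<\tau)+\eta$, that is,
\begin{equation}\label{eq:cut}
P(x<\tau\leq y)\leq P(y<\tau\leq x)+\eta\leq2\eta.
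\end{equation}
Thus $P(A\setminus B)\leq5\eta$, and $P(x<y)\leq P(V_2<V_3)+9\eta$. Passing from $(W_2,W_3)$ to $(W_1,W_2)$ proves (\ref{eq:step}).

After $O(\log^*N)$ such steps, each using up two terms, the values lie in $\{0,\ldots,32\}$. At that point the argument for (\ref{eq:cut}), summed over the constants $\tau=1,\ldots,32$, bounds the probability of an increase by $64\eta$.
\end{IEEEproof}

Next we remove the assumption that decreases are rare. Define the {\em drift} of a sequence by
\[\Delta(W)=P(W_1<W_2)-P(W_1>W_2).\]

\begin{lemma}\label{l:drift}
Every spreadable sequence $W_1,\ldots,W_M$ with values in $\{0,\ldots,N\}$ satisfies
\[\abs{\Delta(W)}\leq c\left(\frac{\log^*N}{M}\right)^{1/3}.\]
\end{lemma}

\begin{IEEEproof}
Replacing $W_i$ by $N-W_i$ if necessary, we need only bound $\Delta(W)$ from above. Put
\[\Lambda=\log^*N,\quad r=\lfloor(M-1)/5\rfloor,\quad p=(\Lambda/r)^{1/3}.\]
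We may assume that $r/\Lambda$ exceeds a large constant, so that $s=\lceil c_1\Lambda\rceil\leq pr$. Call the last $r$ terms {\em references}. A value $x$ is {\em selected} if $x>W_1$ and no reference lies in $(W_1,x]$. We will show that a drift produces many selected terms, and then apply Lemma \ref{l:mult} to those.

{\em Step 1: many terms are selected.} For $i\leq M-r$, let $U_i\in\{0,\ldots,r\}$ count the references not exceeding $W_i$. This sequence is spreadable. If $W_1<W_2$, then $W_2$ is selected or $U_1<U_2$. Also $U_1>U_2$ implies $W_1>W_2$. Hence
\[\Delta(W)\leq P(W_2\mbox{ is selected})+\Delta(U).\]
Let $b=\lceil\log_2(r+1)\rceil$. Let $\phi(x)$ and $\psi(x)$ be the indicator vectors of the dyadic subintervals of $\{0,\ldots,2^b-1\}$ having $x$ in their left half and in their right half, respectively. Their squared norms are at most $b$, and $\langle\phi(x),\psi(y)\rangle=1_{\{x<y\}}$. So $\Delta(U)=\E\langle\Phi,\psi(U_{r+1})\rangle$, where
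\[\Phi=\frac1r\sum_{i=1}^r\bigl(\phi(U_i)-\phi(U_{r+1+i})\bigr).\]
The numbers $\E\langle\phi(U_i),\phi(U_j)\rangle$, $i\neq j$, are equal and nonnegative, so $\E\Vert\Phi\Vert^2\leq2b/r$. Therefore $\Delta(U)\leq b\sqrt{2/r}\leq cp$.

Let $G$ be the event that at least $2pr$ of $W_2,\ldots,W_{r+1}$ are selected. Each of them is selected with the same probability, which is at most $2p+P(G)$. Thus
\begin{equation}\label{eq:G}
\Delta(W)\leq P(G)+cp.
\end{equation}
Call a set of $r$ indices between $r+2$ and $M-r$ {\em sparse} if fewer than $pr$ of its terms are selected. By (S1) and (S2), for any fixed such set,
\begin{equation}\label{eq:sparse}
P(G\mbox{ holds and the set is sparse})\leq\zeta:=e^{-p^2r/2}.
\end{equation}

Let $Y=(W_{r+2},\ldots,W_{2r+1})$. Let $G'$ be the event that $G$ holds and $Y$ has at least $s$ selected terms. Then $P(G\setminus G')\leq\zeta$. On $G'$, let $W'_1,\ldots,W'_s$ be the first $s$ selected terms of $Y$. Off $G'$, put all $W'_i=0$.

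{\em Step 2: $W'$ is $\zeta$-spreadable.} Condition on $W_1,\ldots,W_{r+1}$ and the references, and suppose $G$ holds. For a string of values $w$, let $\pi(w)$ be the conditional probability that $Y$ begins with $w$. A {\em word} is a possibly empty string of unselected values followed by one selected value. For any strings $w,w'$,
\begin{equation}\label{eq:words}
\sum_{v\ \mathrm{a\ word}}\pi(wvw')\leq\pi(ww').
\end{equation}
Indeed, by spreadability each nonzero summand is the probability that $Y$ begins with $wv$ and ends with $w'$. These events are disjoint, and on each of them $Y$ begins with $w$ and ends with $w'$.

The event $G'$ says that $Y$ begins with $s$ words. Fix $j$ of the positions $1,\ldots,s$ and sum out the others by (\ref{eq:words}). The probability that $G'$ holds with the words $v_1,\ldots,v_j$ in the fixed positions is then at most $\pi(v_1\cdots v_j)$. This upper bound is a measure of mass at most one which does not depend on the positions. The measures given by two choices of positions thus differ on any event by at most the conditional probability that $G'$ fails. Averaging gives the bound $P(G\setminus G')\leq\zeta$.

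{\em Step 3: $W'$ increases on most of $G'$.} Suppose $G'$ holds and $W'_1\geq W'_2$. Then, for some $i,j\geq0$ with $i+j+2\leq r$, the sequence $Y$ begins with $i$ unselected terms, a selected term $x$, then $j$ unselected terms, and a term $y\in(W_1,x]$.

Fix $i,j$, and let $E$ be the event that $x$ is selected and $y\in(W_1,x]$. Given $W_1$ and $x$, the indicators of $(W_1,x]$ at $y$ and at the references are exchangeable. On $E$, only the first equals one. So $P(E)\leq1/(r+1)$.

Extend each of the two stretches, of lengths $i$ and $j$, by inserting $r$ fresh terms. This uses at most $5r+1$ indices in all. By (\ref{eq:sparse}), at a cost of $2\zeta$ we may replace $G$ by the event that neither inserted set is sparse. Given all the terms outside the first extended stretch, its selection indicators are exchangeable. Its length is at most $2r$. So the probability that it has at least $pr$ selected terms, none among the first $i$, is at most $(1-p/2)^i$. Treat the second stretch in the same way and sum over $i,j$ to get
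\[P(G'\cap\{W'_1\geq W'_2\})\leq\frac4{p^2r}+2r^2\zeta.\]

Lemma \ref{l:mult} now applies to $W'$ with $\eta=4/(p^2r)+(2r^2+1)\zeta$. Since $P(W'_1<W'_2)\geq P(G)-\eta$, it gives $P(G)\leq c\Lambda\eta$. Here $\Lambda/(p^2r)=p$, while $\Lambda\leq r$ and $\zeta\leq\exp(-r^{1/3}/2)$. So $P(G)\leq cp$, and (\ref{eq:G}) completes the proof.
\end{IEEEproof}

The horizon $\log^*N$ is the right one, as the following shows.

\begin{lemma}\label{l:increasing}
For every $\nu$ there is a spreadable sequence of length $\nu$ which is strictly increasing with probability at least $1/2$, and has values in $\{0,\ldots,N\}$ with
\[\log^*(N+1)\leq\nu+c\log^*\nu.\]
\end{lemma}

\begin{IEEEproof}
We start with Jakobsen's construction \cite{jakobsen,JSC}, keeping track of the constants. Write $[N]=\{1,\ldots,N\}$. Put $K=4\nu^23^\nu\nu!$, $N_1=1$ and $N_{j+1}=K^{N_j+2}$. We build a strictly increasing random sequence of length $j$ in $[N_j]$ whose one-term deletions have laws within $2j/K$ of each other.

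The case $j=1$ is trivial. Given such a sequence $D_1,\ldots,D_j$, take conditionally independent $G_0,\ldots,G_j$, with $G_0$ uniform on $[K^{N_j+1}]$ and $G_i$ uniform on $[K^{D_i}]$ for $i\geq1$. The new sequence has first term $G_0$ and gaps $G_1,\ldots,G_j$, and lies in $[N_{j+1}]$. Deleting its last term removes $G_j$. Deleting any other term replaces two neighbouring $G_i$ by their sum. One of them has a range at least $K$ times that of the other, so replacing the sum by that one changes the joint law by at most $1/K$. Each deletion thus amounts, up to $1/K$, to deleting one term of $D$. This completes the induction.

Let $\mu_j$ be the law of the first $j$ terms of the sequence of length $\nu$ so obtained. Closing the gaps in a set of indices one at a time shows that every subsequence of length $j$ has law within $\eta=2\nu^2/K$ of $\mu_j$.

We now make the sequence exactly spreadable. For $J\subseteq[\nu]$, let $\mu^J$ be $\mu_{\abs J}$ regarded as a measure on $[N]^J$. Define a signed measure $Q$ on $\{0,\ldots,N\}^\nu$ by giving the point equal to $w\in[N]^I$ on $I$, and to zero elsewhere, the mass
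\[\sum_{J\supseteq I}(-1)^{\abs{J\setminus I}}\mu^J\{x\colon x\rest I=w\}.\]
By inclusion--exclusion, $Q\{x\colon x\rest I=w\}=\mu_{\abs I}(w)$ for all $I$ and $w\in[N]^I$. These values determine every marginal of $Q$. So $Q$ has mass one, and its marginals of equal length coincide.

On $[N]^\nu$ we have $Q=\mu_\nu$. For $I\neq[\nu]$, the signs in the sum cancel, and each measure in it is within $2\eta$ of $\mu_{\abs I}$ in $\ell^1$. So $R=Q-\mu_\nu$ has $\ell^1$-norm at most $2\eta3^\nu=1/\nu!$. Let $S$ be the sum of the images of $\abs R$ under all permutations of the coordinates. Then $S$ is symmetric, has mass at most one, and $Q+S\geq\mu_\nu$. Normalizing $Q+S$ gives a spreadable law which dominates $\mu_\nu/2$.

Finally, the numbers $y_j=2(N_j+2)\log_2K$ satisfy $y_1=6\log_2K$ and $y_{j+1}\leq2^{y_j}$. This gives the bound on $N=N_\nu$.
\end{IEEEproof}

\section{Concepts along a spreadable sequence}

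In this section we show that, when the horizon is long enough, it is unlikely that any concept separates early terms from late ones. Let $\CC$ have VC dimension $d$ and Littlestone dimension $L<\infty$. For $0<\alpha<1/2$ put
\begin{gather*}
T=\left\lceil c_2\frac d\alpha\ln\frac{2d}\alpha\right\rceil,\qquad\gamma=\frac\alpha T,\\
m=\left\lceil\frac8{\gamma^2}\ln\frac{4T}\alpha\right\rceil,\qquad k=2m(T+1)(2T+1).
\end{gather*}
Since $k$ is bounded by a polynomial in $T/\alpha$, we can choose the absolute constant $c_2$ so that
\begin{equation}\label{eq:T}
d\ln(k+1)+2\leq\alpha T.
\end{equation}

\begin{lemma}\label{l:key}
Let $X_1,\ldots,X_\nu$ be spreadable, with $\nu\geq c\,d^5\alpha^{-9}\log^*L$. Fix $2(T+1)$ disjoint intervals of $m$ indices. Let $E$ be the event that some $f\in\CC$ has a mean on each of the last $T+1$ intervals exceeding its mean on each of the first $T+1$ by at least $2\alpha$. Then $P(E)\leq13\alpha$.
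\end{lemma}

\begin{IEEEproof}
By Remark \ref{r:countable} we may assume that $\Omega$ is countable, so everything below is measurable. Take $\GG$ and $\rho$ from Lemma \ref{l:rank}.

Fold the sequence in two: the pairs $Z_i=(X_i,X_{\nu+1-i})$, $i\leq\nu/2$, are again spreadable. A {\em block} is a run of $m$ consecutive pairs. For a block $B$ and $g\in\GG$, write
\[g[B]=\frac1m\sum_{(x,x')\in B}\bigl(g(x')-g(x)\bigr).\]
Lay out the beginning of $Z$ as
\[B_0,A_0,B_1,A_1,\ldots,A_{T-1},B_T,\]
where each $B_s$ is one block and each $A_s$ is a run of $T$ blocks. We may take the intervals of the lemma to be the halves of the $B_s$. Then on $E$ some $f\in\CC$ has $f[B_s]\geq2\alpha$ for all $s$.

Put $a_s=2\alpha-s\gamma$. Say that $g$ {\em jumps at} $s$ if
\[g[B_s]\geq a_s>g[A]\quad\mbox{for every block $A$ of $A_s$}.\]
Let $J_t(g)$ be the number of $s<t$ at which $g$ jumps.

{\em Step 1: there are few jumps.} Divide $T(2T+1)$ consecutive blocks into $T$ zones of $2T+1$ blocks, numbered $0,\ldots,T-1$. Independently in each zone $s$, choose $u$ uniformly from $\{1,\ldots,T+1\}$. Use block $u$ of the zone as $B_s$ and the next $T$ blocks as $A_s$. By spreadability this does not alter the law of $\max_gJ_T(g)$.

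Fix the data and $g$. In each zone at most one $u$ produces a jump, because a jump from $u$ puts the blocks $u+1,\ldots,u+T$ below the level $a_s$. Hence the average of $e^{J_T(g)}$ over the choices is at most $(1+(e-1)/(T+1))^T\leq e^2$. At most $k$ points are involved, and $\GG$ has at most $(k+1)^d$ traces on them. Jensen's inequality and (\ref{eq:T}) give
\begin{equation}\label{eq:jumps}
\E\max_{g\in\GG}J_T(g)\leq d\ln(k+1)+2\leq\alpha T.
\end{equation}

{\em Step 2: choosing a stage.} Return to the fixed layout. At stage $t\in\{0,\ldots,T\}$, the {\em context} is $B_0,A_0,\ldots,A_{t-1},B_t$, and a {\em probe} is a list of $T-t$ disjoint blocks lying after the context. A function $g\in\GG$ {\em fits} a probe $\Pi$ if
\[g[B_s]\geq a_s\ \ (s\leq t),\qquad g[B]\geq a_{t+1}\ \ (B\in\Pi).\]
Let $\HH(\Pi)$ consist of the functions that fit $\Pi$ and, subject to this, maximize $(J_t(g),\rho(g))$ lexicographically. Both fitting and $J_t$ depend only on the trace on at most $k$ points. So by Lemma \ref{l:rank},
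\begin{equation}\label{eq:size}
\abs{\HH(\Pi)}\leq2^k\,2^{2^L(k+1)}.
\end{equation}

Let $S_t$ be the largest value of $J_t$ among the functions fitting $(B_{t+1},\ldots,B_T)$ at stage $t$, or zero if there are none. Any such function also fits $(B_{t+2},\ldots,B_T)$ at stage $t+1$. So the integers $S_t$ are nondecreasing in $t$. By (\ref{eq:jumps}), there is a nonrandom $t<T$ with
\begin{equation}\label{eq:stage}
P(S_{t+1}>S_t)\leq\alpha.
\end{equation}
Fix this stage from now on.

{\em Step 3: maximizers fit earlier probes, but not later ones.} Let the probe $\Pi_1$ lie entirely before the probe $\Pi_2$. When $\HH(\Pi_i)$ is nonempty, draw $h_i$ from it uniformly at random. We claim that
\begin{align}
P(h_2\mbox{ exists and does not fit }\Pi_1)&\leq2\alpha,\label{eq:back}\\
P(h_1\mbox{ exists and fits }\Pi_2)&\leq\alpha.\label{eq:forward}
\end{align}

For (\ref{eq:back}), spreadability lets us take $\Pi_2=(B_{t+1},\ldots,B_T)$, with $\Pi_1$ the first $T-t$ blocks of $A_t$. The run $A_t$ occupies two intervals of the original sequence, and $h_2$ is chosen without looking at either. By (S1) and (S2), outside an event of probability $4Te^{-m\gamma^2/8}\leq\alpha$, the mean of $h_2$ on each of the $2T$ half-blocks is within $\gamma/4$ of its mean on the corresponding interval. The numbers $h_2[A]$, for blocks $A$ of $A_t$, are then within $\gamma$ of each other. If $h_2$ does not fit $\Pi_1$, one of these numbers is below $a_{t+1}$, so all are below $a_t$. Then $h_2$ jumps at $t$, and $S_{t+1}\geq J_{t+1}(h_2)=S_t+1$. Now (\ref{eq:stage}) gives (\ref{eq:back}).

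For (\ref{eq:forward}), let $B$ be the first block of $\Pi_2$. Because of the folding, both halves of $B$ lie in a single interval of the original sequence that avoids the context and $\Pi_1$. So the $2m$ values of $h_1$ on $B$ are conditionally exchangeable. Fitting $\Pi_2$ requires $h_1[B]\geq a_{t+1}\geq\alpha$, which by (S2) has probability at most $e^{-m\alpha^2/2}\leq\alpha$.

{\em Step 4: a drift.} Take consecutive probes $\Pi_1,\ldots,\Pi_M$. Let $W_i$ be the triple
\[\bigl(J_t(h),\ \rho(h),\ \abs{\HH(\Pi_i)}\bigr),\qquad h\in\HH(\Pi_i),\]
or $(0,0,0)$ if $\HH(\Pi_i)$ is empty. Order the triples lexicographically. By (S1), the sequence $W$ is spreadable. By (\ref{eq:size}), its ordered range can be identified with a subset of $\{0,\ldots,N\}$, where $\log^*N\leq c(\log^*L+\log^*k)$.

By (\ref{eq:back}), (\ref{eq:forward}) and Markov's inequality, the following two statements hold together with probability at least $1-6\alpha$. If $\HH(\Pi_2)\neq\emptyset$, more than half of its members fit $\Pi_1$. If $\HH(\Pi_1)\neq\emptyset$, fewer than half of its members fit $\Pi_2$.

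On this event $W_1\geq W_2$, with strict inequality whenever $\HH(\Pi_1)\neq\emptyset$. This is clear if $\HH(\Pi_2)$ is empty. Otherwise one of its members fits $\Pi_1$, so the pair $(J_t,\rho)$ for $\Pi_1$ is at least that for $\Pi_2$. If the two pairs are equal, then
\[\tfrac12\abs{\HH(\Pi_2)}<\abs{\HH(\Pi_1)\cap\HH(\Pi_2)}<\tfrac12\abs{\HH(\Pi_1)},\]
and again $W_1>W_2$.

On $E$ some concept fits $(B_{t+1},\ldots,B_T)$, so $P(\HH(\Pi_1)\neq\emptyset)\geq P(E)$. It follows that
\[-\Delta(W)\geq P(E)-12\alpha.\]
By Lemma \ref{l:drift}, the left side is at most $\alpha$ for $M=\lceil c\alpha^{-3}\log^*N\rceil$.

The whole argument needs a horizon of at most $k+2mTM$. Up to a constant and a fixed power of $\ln(2d/\alpha)$, this is $d^4\alpha^{-6}+d^3\alpha^{-8}\log^*L$, so the assumed horizon suffices.
\end{IEEEproof}

\section{Predictive learnability under spreadable inputs}

\begin{definition}
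Let $n<\nu$ and $0<\e,\delta<1$. A learning rule $\mathcal L$ is {\em predictively $(\delta,\e)$-PAC} for $\CC$ at sample size $n$ and horizon $\nu$ if, for every spreadable $X_1,\ldots,X_\nu$ and every $f\in\CC$,
\[P\bigl\{\E\bigl(\abs{{\mathcal L}(f\rest\sigma)-f}(X_{n+1})\bigm|\sigma\bigr)>\e\bigr\}<\delta,\]
where $\sigma=(X_1,\ldots,X_n)$. Let $s(\delta,\e)$ be the least $n$ for which such a rule exists with $\nu=n+1$. The class is {\em predictively PAC learnable under finite spreadable inputs} if $s(\delta,\e)$ is always finite.
\end{definition}

Here is our main result. We write $P_\sigma f$ for the mean of $f$ over a finite sequence $\sigma$.

\begin{theorem}\label{th:main}
Let $\CC$ be a universally separable concept class of VC dimension $d$ and Littlestone dimension $L<\infty$. Let $0<\alpha<1/2$ and $H\geq c\,d^5\alpha^{-9}\log^*L$. Then for every $n$ and every spreadable sequence $X_1,\ldots,X_{n+H}$,
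\[\E\sup_{f\in\CC}\bigl|P_\sigma f-\E(f(X_{n+1})\mid\sigma)\bigr|\leq c\sqrt{\frac dn}+\alpha,\]
where $\sigma=(X_1,\ldots,X_n)$.
\end{theorem}

\begin{IEEEproof}
Fix a regular conditional distribution of $X_{n+1}$ given $\sigma$. The supremum can be taken over $\CC'$. So there are Borel maps $\sigma\mapsto f_\sigma\in\CC'$ and $\sigma\mapsto\xi_\sigma\in\{-1,1\}$ such that the difference at $f_\sigma$, multiplied by $\xi_\sigma$, is within $\alpha$ of the supremum.

For $0\leq i\leq n$, put $e_i=\E\,\xi_\sigma f_\sigma(Y)$. Here $\sigma$ is any subsequence of length $n$, and $Y$ is a further term lying in its $i$-th gap, that is, preceded by exactly $i$ terms of $\sigma$. Spreadability makes $e_i$ well defined. The quantity to be bounded is at most
\begin{equation}\label{eq:target}
\alpha+\E\,\xi_\sigma P_\sigma f_\sigma-e_n.
\end{equation}

Let $i<j$, and insert $T+1$ intervals of length $m$ into each of the gaps $i$ and $j$. By (S1) and (S2), outside an event of probability $4(T+1)e^{-2m\alpha^2}\leq\alpha$, the mean of $f_\sigma$ on each interval is within $\alpha$ of its mean on all the terms inserted in that gap. If the two gap means then differ by more than $4\alpha$, the event of Lemma \ref{l:key} occurs for the sequence or for its reversal, which is also spreadable. Therefore
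\begin{equation}\label{eq:gaps}
\abs{e_i-e_j}\leq4\alpha+\alpha+26\alpha=31\alpha.
\end{equation}

Now put $h=\lceil d/\alpha^2\rceil\leq H$. Split the first $n+h$ terms uniformly at random into subsequences $\sigma$ and $\tau$ of lengths $n$ and $h$. For $\ell$ independent draws from any distribution, the expected supremum over $\CC$ of the deviation of the empirical mean is at most $c\sqrt{d/\ell}$. By Hoeffding's comparison theorem, the same holds for draws without replacement from a finite population (see \cite{vdVW}, Sections 2.6, 2.14 and A.1). Conditioning on the data, we obtain
\[\E\sup_{f\in\CC}\abs{P_\sigma f-P_\tau f}\leq c\sqrt{d/n}+c\alpha.\]
Conditioning instead on the split, we see that $\sigma$ has the law of $(X_1,\ldots,X_n)$, and that $\E\,\xi_\sigma P_\tau f_\sigma$ is a weighted average of the $e_i$. By (\ref{eq:gaps}), the expression (\ref{eq:target}) is thus at most $c\sqrt{d/n}+c\alpha$. It remains to divide $\alpha$ by a constant.
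\end{IEEEproof}

In the opposite direction, every class needs a horizon of about $\log^*L$, whatever the learning rule.

\begin{theorem}\label{th:lower}
Suppose that $L=\infty$, or that $\log^*L\geq\nu+c\log^*\nu$. Then for every $n<\nu$ and every learning rule there are $f\in\CC$ and a spreadable sequence $X_1,\ldots,X_\nu$ such that
\[\E\abs{{\mathcal L}(f\rest\sigma)-f}(X_{n+1})\geq1/4.\]
\end{theorem}

\begin{IEEEproof}
Take $D_1,\ldots,D_\nu\in\{0,\ldots,N\}$ from Lemma \ref{l:increasing}. By assumption there is a shattered tree of depth $N+1$. For each branch $b$, the sequence $X_i=x_{D_i}(b)$ is spreadable, and $f_b(X_i)=b_{D_i}$.

Choose $b$ uniformly and independently of $D$, and condition on $D$. If $D$ is strictly increasing, the labelled sample and the point $X_{n+1}$ depend only on the bits $b_j$ with $j<D_{n+1}$. The label of $X_{n+1}$ is then an independent fair coin, and the expected error is $1/2$. So the error averaged over $b$ and $D$ is at least $1/4$, and some fixed $b$ gives the result.
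\end{IEEEproof}

\begin{corollary}\label{c:main}
A universally separable concept class is predictively PAC learnable under finite spreadable inputs if and only if its Littlestone dimension $L$ is finite. In that case, for $\e+\delta\leq1/4$,
\begin{align*}
s(\delta,\e)&\geq\max\{d/2,\ \log^*L-c\log^*\log^*L\},\\
s(\delta,\e)&\leq c\,d^5(\e\delta)^{-9}\log^*L.
\end{align*}
The upper bound is achieved by applying any consistent rule to the last $n_0=\lceil cd/(\e\delta)^2\rceil$ points of the sample.
\end{corollary}

\begin{IEEEproof}
For $f\in\CC$, the class $\{\abs{g-f}\colon g\in\CC\}$ is universally separable and has the same dimensions as $\CC$. Apply Theorem \ref{th:main} to it with $\alpha=\e\delta/3$. A consistent rule has zero empirical error. So, trained on $n_0$ points, it has expected error less than $\e\delta$ at the next one, provided that the horizon $n+1$ is at least $n_0+H$. By spreadability the training points may be the $n_0$ preceding $X_{n+1}$. Markov's inequality gives the upper bound.

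A predictively $(\delta,\e)$-PAC rule has expected error less than $\e+\delta\leq1/4$. Theorem \ref{th:lower} therefore gives both the necessity of $L<\infty$ and the lower bound in terms of $L$. Finally, take i.i.d. inputs uniform on $d$ shattered points, with a uniformly random labelling. If $n\leq d/2$, the next point is unseen with probability at least $1/2$, so the expected error is at least $1/4$.
\end{IEEEproof}

\begin{remark}
The number $n_0$ of examples that the learner reads does not depend on $L$. The other terms of the sequence need only exist. Conversely, Theorem \ref{th:lower} shows that if $L=\infty$, no finite horizon makes the class learnable, however fast it grows with the sample size.
\end{remark}

\section{Conclusion}

Exchangeability and spreadability coincide for infinite sequences, but their finite forms lead to different learnable classes: those of finite VC dimension and those of finite Littlestone dimension. Theorem \ref{th:main} can be read as a finite form of Ryll-Nardzewski's theorem, as seen by a concept class. At fixed VC dimension and accuracy, a horizon of order $\log^*L$ restores the usual guarantee for consistent rules, and no horizon of smaller order allows learning at all.

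We have not tried to optimize the exponents of $d$, $\e$ and $\delta$, and three questions remain. Is the sample complexity at fixed accuracy and confidence of order $d+\log^*L$? Can the exponent $1/3$ in Lemma \ref{l:drift} be raised to $1$? Does Theorem \ref{th:main} extend to real-valued classes, with the fat-shattering dimension and its sequential version in place of $d$ and $L$?

\end{document}
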